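# Upward Mobility in Grassroots Federations: The Speed of Eventual Fairness

Claude

*Autonomous unpublished manuscript*

## Abstract

In the grassroots federations of Shapiro and Talmon, child communities always hold their seat floors, and each person's participation converges to a fair share. They propose to add *upward mobility*: higher assemblies should consist of recent veterans of lower ones. We bound how fast any protocol can then converge in a stabilized federation. Our measure is *lag*, the gap between terms served and terms deserved, which is at most 3 without upward mobility. We assume that a completed term supports at most one promotion to each parent; this is automatic when veterans must wait less than one term.

For every assembly size $n\ge3$ and every integer limit on the wait, we construct an overlapping federation that has fair, upwardly mobile schedules, all with lag $\Omega(\sqrt T)$ after $T$ terms. Every federation that has such a schedule has one with lag $O(\sqrt T)$. Where bounded lag is attainable, it can still be exponential in the number of communities. Even trees can force lag $\Omega(\log d)$, where each person belongs to at most $d$ communities. This is tight when siblings are disjoint, people join only sufficiently large bottom-level communities, and a wait of order $(\log d)/n$ terms is permitted.

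## 1 Introduction

A community too large to deliberate as a whole can be governed by a small rotating assembly, and communities governed in this way can federate. Shapiro and Talmon [1] develop this idea into *grassroots federation*. Their Greedy Fair Protocol (GFP) gives every child community its share of the parent's seats, rounded down, at all times. Once the federation stabilizes, it also gives all members of a community the same fraction of time in office, in the limit.

They ask for one more property, *upward mobility*. A higher assembly should consist of *seasoned* people, who left a child assembly less than one term ago. They report that this is not always achievable, and propose to approach it by breaking GFP's ties in favor of recent veterans. Separately, they leave the rate of convergence open and expect it to be reasonably fast. **We show that upward mobility can slow down every protocol, even in federations where it is compatible with fairness.**

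The **technical challenge** is that a protocol has much freedom. It may stagger terms, let veterans wait, pass over some of them, and plan arbitrarily far ahead. Our lower bounds allow all of this.

**Our contribution.** A schedule has *window* $c$ if each promotion comes less than $c$ terms after the service that supports it, and no service is used twice by the same parent. Window 1 is exactly the requirement that all members be seasoned.

1. We **determine** the worst-case rate of convergence. For all $n\ge3$ and $c\ge1$, some federation has fair schedules with window $c$, all with lag $\Omega(\sqrt T)$ (Theorem 1). Averages then converge no faster than $1/\sqrt T$, the rate of independent lotteries, rather than $1/T$. No federation with such a schedule forces a worse exponent (Theorem 2).
2. We **construct**, for the same $n$ and $c$, federations whose optimal lag is finite but exponential in their size (Theorem 3).
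3. We **prove** that trees can force lag $\Omega(\log d)$ for every $n$ and $c$ (Theorem 4). We match this for disjoint siblings, sufficiently large bottom-level communities, and $cn\ge16\lceil\log_2d\rceil+30$ (Theorem 5).
4. We **show** that on a family of trees with $n=288$, GFP needs waits linear in the population under every tie-breaking rule (Proposition 2).

**Paper structure.** Section 2 discusses related work, and Section 3 gives the model. Section 4 treats GFP. Sections 5 and 6 treat federations with and without overlap. Section 7 lists limitations and open questions.

## 2 Related Work

*Federated Assemblies.* Halpern et al. [2] draw parent assemblies from child assemblies in a single lottery, and meet all their fairness requirements on laminar instances. Proposition 1(b) is a deterministic, repeated version of their laminar algorithm. Shapiro and Talmon [1] mention unpublished examples by Halpern in which seasoned membership cannot be achieved exactly. We have not seen these, and the guards of Section 5 may resemble them. Our examples are feasible, and we know of no earlier bounds on convergence under upward mobility.

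*Temporal Sortition and Apportionment.* Kalaycı and Micha [3] study sequences of stand-alone panels. Cembrano et al. [4] bound cumulative deviations in online apportionment, where the difficulty is an unknown future. Our federations are fixed and known. Multi-level apportionment [5] divides seats along a hierarchy without following individuals from one assembly to another.

*Fair Scheduling and Discrepancy.* Constant lag for one rotating body is classical [6, 7], and we use the standard rounding theorem for two laminar families [8]. Theorem 4 rests on Schmidt's theorem [9]. Lemma 4 adapts the dyadic splitting behind van der Corput's sequence. Proposition 2 is in the spirit of Steinhaus's problem on evenly spread nested sets [10]. Theorem 2 uses the cycle-repetition argument from multi-dimensional mean-payoff games [11].

## 3 Model Overview

We use the model of [1] after stabilization, with the term length as the unit of time.

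A *federation* is a finite directed acyclic graph of communities whose leaves are distinct single people. The population $P_f$ of a community $f$ consists of the people below it, and $N_f=|P_f|$. Each non-leaf community has $n$ seats, and we assume $N_f>n$. A member's fair rate is $\rho_f=n/N_f$, and the share of a child $v$ is
$$\mathrm{share}(v,f)=\rho_f\sum_{p\in P_v}\frac1{\#\{\text{children of }f\text{ containing }p\}}.$$
A *village* is a non-leaf community whose children are all leaves. The *height* is the length of a longest path. A federation has *disjoint siblings* if the children of each community have disjoint populations.

**Definition 1 (Schedule).** In a *schedule*, each seat has a phase in $[0,1)$ and starts a new one-unit *term* whenever the time equals its phase modulo 1. Each term of $f$ is held by a member of $P_f$, and nobody holds two seats of $f$ at once.

All requirements below apply from time 0. An arbitrary warm-up may come before.

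**Definition 2 (Lag and fairness).** Let $\mathrm{terms}_{p,f}[s,t)$ count the terms of $p$ in $f$ that start in $[s,t)$. Put
$$\mathrm{lag}(T)=\sup_{f,\ p\in P_f,\ 0\le s\le t\le T}\big|\mathrm{terms}_{p,f}[s,t)-\rho_f(t-s)\big|.$$
The *lag* of a schedule is $\sup_T\mathrm{lag}(T)$. A schedule satisfies *persistently-fair representation* (PFR) if members of each child $v$ of each $f$ always hold at least $\lfloor\mathrm{share}(v,f)\rfloor$ seats of $f$. It is *fair* if it satisfies PFR and $\mathrm{lag}(T)=o(T)$.

Time served and terms started differ by at most 1. So $\mathrm{lag}(T)=o(T)$ is the eventually-equitable participation of [1], which implies eventually-fair representation of children [1].

**Definition 3 (Window).** Let $c\ge1$ be an integer. A schedule has *window* $c$ if every term of every $f$ is the *promotion* of a term of the same person in a child of $f$, such that:

- the wait from the end of the lower term to the start of the higher one lies in $[0,c)$;
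- no term is promoted twice to the same parent.

People who are leaf children of $f$ need no promotion.

For $c=1$ the second condition follows from the first, because a person's terms in $f$ start at least one unit apart.

Our constructions mostly use *rosters*. A roster assigns a holder to each *slot* $s\in\mathbb Z$, meaning the term that starts at time $s/n$ on seat $s\bmod n$. At any time the assembly consists of $n$ consecutive slots, so the roster is *valid* if any $n$ consecutive slots have distinct holders. Promoting slot $s$ to slot $s'$ incurs wait $(s'-s-n)/n$.

### 3.1 Benchmarks

A family of sets is *laminar* if any two of its sets are disjoint or nested.

**Lemma 1 (Rounding; see [8]).** *Given finitely many variables with values in $[0,1]$ and two laminar families of sets of variables, one can round each value up or down so that the sum over each set in either family is also rounded up or down.*

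We apply this to variables indexed by an infinite time line, with prefixes among the sets. On a finite range, each interval is a difference of two prefixes and has error below 2. Each resulting constraint involves finitely many variables, so by compactness all of them can be met on the whole line.

**Proposition 1 (Benchmarks).** *(a) With no window requirement, every federation has a fair schedule of lag at most 3. (b) A federation of height $H$ with disjoint siblings has a fair schedule with window 1 and lag at most $2H+1$.*

*Proof.* Let all terms start at integer times, and fix $f$.

For (a), take a variable $(t,p,v)$ for each time $t$, child $v$ and $p\in P_v$. Its value is $\rho_f$ divided by the number of children containing $p$. The first family groups variables by $(t,v)$ and by $t$, which gives the floors and exactly $n$ seats. The second groups them by $(t,p)$ and by time prefixes for each $p$. This gives distinct holders and error below 2 on integer intervals.

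For (b), work upward. Use only the variables for which $p$ sits in $v$ at time $t-1$, with value $\rho_f/\rho_v$. Here a leaf is always seated and has rate 1. The same families apply, and the error grows by at most 2 per level.

In both cases, non-integer endpoints add at most 1. ∎

## 4 Motivational Result

We first show that tie-breaking cannot make GFP upwardly mobile, even where Proposition 1(b) applies.

Let $n=288$, let $\lambda$ be a positive integer, and put
$$(L_1,L_2,L_3,L_4)=(24\lambda,27\lambda,32\lambda,36\lambda).$$
Let $f_1$ be a village. Let $f_{i+1}$ have as children $f_i$ and a village of new people, with $N_{f_i}=nL_i$. Call a term in $f_2$, $f_3$ or $f_4$ *stale* if its holder has not finished a term in a child less than $c$ units before it starts.

**Proposition 2 (GFP needs long waits).** *Start GFP on this tree at time 0, with no earlier service and any tie-breaking rule. If $c\le\lambda/100$, then at least $60\lambda$ stale terms start in each interval $[864\lambda r,864\lambda(r+1))$, $r=0,1,\dots$*

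*Proof.* All shares in $f_2,f_3,f_4$ are integers, so GFP reserves each of their seats for one child. Thus every seat of $f_i$ is refilled from a fixed group, whose size is $L_i$ times its number of seats. GFP picks an unseated member of the group who has served least.

By induction on time, each member of $f_i$ serves exactly once in each round $[jL_i,(j+1)L_i)$. Indeed, at each refill some member not yet appointed in the round is unseated, and has priority over those who have served in it.

All rounds restart at multiples of $864\lambda$. Measure time from such a multiple. The round boundaries cut $[0,108\lambda)$ into eleven cells. Call $p\in P_{f_1}$ *exceptional* if $p$ starts a stale term in this interval, or starts a term in $f_2,f_3,f_4$ during the first $c$ units of a cell. At most $33cn<96\lambda$ people are exceptional for the second reason.

For $p\in P_{f_1}$, put $\delta_i(J)=\mathrm{terms}_{p,f_i}(J)-\mathrm{terms}_{p,f_{i+1}}(J)$. Suppose $p$ is not exceptional. In each cell, $p$ serves at most once in $f_{i+1}$, and only after serving in $f_i$ in that cell. So $\delta_i\ge0$ on every cell. Counting whole rounds gives
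$$(\delta_1+\delta_2+\delta_3)[0,72\lambda)=(\delta_1+\delta_2)[0,96\lambda)=(\delta_2+\delta_3)[0,108\lambda)=1.$$
Let $J=[72\lambda,96\lambda)$. If $\delta_2(J)\ge1$, the last two quantities force all $\delta_i$ to vanish on $[0,72\lambda)$, contradicting the first. Hence $\delta_2(J)=0$.

However, $P_{f_1}$ always holds 256 seats of $f_2$ and at most 243 seats of $f_3$. So $\delta_2(J)$ sums to at least $13\cdot24\lambda=312\lambda$ over $P_{f_1}$. Each person contributes at most 2, so at least $156\lambda$ are exceptional. At least $60\lambda$ of them start stale terms. ∎

Shapiro and Talmon expect a bound on the wait that may depend on the population. For GFP, that dependence must be at least linear. We now turn to arbitrary protocols.

## 5 Overlapping Federations

### 5.1 Informal Overview

Suppose a parent has the same population as one of its children. A person who can be promoted only through that child must have almost every term promoted, since a skipped promotion is never recovered. A second, overlapping child can cap the seats available to such people. If too many of them retire together, one must be skipped. We use this to put a permanent price on chosen patterns of service.

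Fix $n\ge3$ and $c\ge1$, and put
$$\varphi=\lceil n/2\rceil-1,\qquad \kappa=n-\varphi,\qquad j=\lceil cn/\varphi\rceil,\qquad w=j\kappa+1.$$
Then $w>cn$. Let $B$ be the least odd integer above $w(c+1)n$.

### 5.2 Guards

**Definition 4 (Guard).** Let $v$ be a community with $N_v\ge B$, together with a family of subsets of $P_v$ called *clusters*. To *guard* $v$, add two communities for each $w$-element set $W\subseteq P_v$ that lies in no cluster:

- a village $u_W$ with population $P_v\setminus W$;
- a community $g_W$ with children $v$ and $u_W$.

The share of $u_W$ in $g_W$ is $n(N_v-w)/(2N_v)$. It lies strictly between $(n-1)/2$ and $n/2$, so its floor is $\varphi$. The floor of $v$ is always met. Thus PFR at $g_W$ says exactly that $W$ holds at most $\kappa$ seats.

Order the terms of $v$ by starting time, breaking ties by seat. A *break* is a run of $w$ consecutive terms whose holders lie in no common cluster.

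**Lemma 2 (Breaks are costly).** *Let $v$ be guarded. In any schedule with window $c$ that satisfies PFR, the terms of $v$ starting in $[0,T)$ contain at most $C(\mathrm{lag}(T)+1)$ breaks, where $C$ depends only on $n,c,N_v$.*

*Proof.* Extend the holders of a break to a $w$-element set $W$, which lies in no cluster. We claim that some term of the break is not promoted to $g_W$.

Terms that are $n$ places apart start one unit apart. Since $j\varphi\ge cn$, the starting times in the break differ by at most
$$\lceil j\kappa/n\rceil=\lceil j-j\varphi/n\rceil\le j-c.$$
If all were promoted, the promotions would start at times $t_0\le\dots\le t_{j\kappa}$ with $t_{j\kappa}-t_0<j$. But $W$ holds at most $\kappa$ seats, so $t_{i+\kappa}\ge t_i+1$ for all $i$. This gives $t_{j\kappa}-t_0\ge j$, a contradiction.

Let $D=\mathrm{lag}(T)$ and $p\in W$. Every term of $p$ in $g_W$ starting in $[c+1,T)$ is the promotion of a distinct term in $v$ starting in $[0,T)$. The two communities have the same fair rate. So at most $2D+c+1$ of these terms of $p$ in $v$ are not promoted to $g_W$. Finally, there are at most $w\binom{N_v}{w}$ pairs $(p,W)$, and each term lies in at most $w$ breaks. ∎

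The next lemma shows that the threshold $w$ is exact: $w-1$ retirements can always be absorbed.

**Lemma 3 (Guards can be staffed).** *Let $v$ be guarded. Suppose it has a valid roster divided into intervals, called stretches, such that within each stretch:*

- *the roster has period $\Pi$;*
- *any $B$ consecutive slots have distinct holders lying in a common cluster.*

*Then all $u_W$ and $g_W$ have valid rosters satisfying PFR and window $c$. If the roster of $v$ has lag $D$ up to time $T$, and $r$ stretches meet $[0,T]$, their lag up to $T$ is $O(D+r)$. The constant depends only on $n,c,N_v,\Pi$.*

*Proof.* Fix $W$. Number the people of $u_W$ modulo $U=N_v-w$, and let $\Pi'=\Pi U$. Give slot $s$ of $u_W$ to person $s+\lfloor s/\Pi'\rfloor$. This roster is valid because $U>n$. In any $\Pi'U$ consecutive slots, each person appears exactly once in each residue class modulo $\Pi'$.

Divide the slots of $v$ held by $W$ into *bunches*, cutting wherever two successive such slots are more than $(c+1)n$ apart. Keep a bunch if it has at most $j\kappa$ slots and distinct holders. If its slots are $s_0<s_1<\cdots$, promote $s_i$ to slot
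$$s_i+n+\lfloor i/\kappa\rfloor\varphi$$
of $g_W$. Fill every remaining slot $s'$ of $g_W$ by promoting slot $s'-n$ of $u_W$.

All waits are at most $(j-1)\varphi/n<c$. Within a bunch, order is preserved, and promotions $i$ and $i+\kappa$ are at least $\kappa+\varphi=n$ slots apart. Promotions from different bunches are more than $n$ slots apart. So the roster is valid, and $W$ never holds more than $\kappa$ seats.

Consider a bunch containing a slot at distance at least $B$ from the ends of its stretch. Up to $w$ successive slots of the bunch, including this one, fit within $B$ consecutive slots of the stretch. Their holders are therefore distinct and lie in a cluster. There cannot be $w$ of them, since $W$ lies in no cluster. So the bunch is kept.

Hence, on any interval within $[0,T]$, a member of $W$ serves equally often in $v$ and $g_W$, up to $O(r)$. The remaining slots of $g_W$ make up a fraction $U/N_v$ of the interval, up to $O(D+r)$ slots. Their positions have period $\Pi$ except within $O(B)$ slots of the ends of stretches. The roster of $u_W$ therefore divides them equally among its people, up to $O(r)$. ∎

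### 5.3 The Square-Root Rate

**Theorem 1 (Slow convergence).** *For all $n\ge3$ and $c\ge1$, there is a federation of height 2 that has a fair schedule with window $c$, and in which every such schedule has $\mathrm{lag}(T)=\Omega(\sqrt T)$.*

*Proof.* Let $v$ be a village made of two disjoint blocks $X_0,X_1$ of $B$ people each. Guard $v$, with the two blocks as its clusters.

For existence, cycle through $X_0$ before time 0. For $i=1,2,\dots$, let the $i$th stretch cycle $\lceil i/2\rceil$ times through $X_{i\bmod2}$. Up to time $T$ this roster has $O(\sqrt T)$ stretches and lag $O(\sqrt T)$. Lemma 3, with $\Pi=B$, extends it to a fair schedule with window $c$.

Now take any fair schedule with window $c$, and let $D=\mathrm{lag}(T)$. A run of $w$ terms that uses both blocks is a break. By Lemma 2, the block changes $O(D+1)$ times in $[0,T)$. So there is an interval of length $\Omega(T/(D+1))$ in which one block starts no term. Its members fall behind by $\rho_v$ times that length. Hence $D(D+1)=\Omega(T)$. ∎

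**Theorem 2 (The exponent is optimal).** *If a federation has a fair schedule with window $c$, then it has one with $\mathrm{lag}(T)=O(\sqrt T)$. The constant depends on the federation, $n$ and $c$.*

*Proof.* Keep the phases of the given schedule. For an integer $t$, let the *record* of $[t,t+1)$ list, for each seat, its new holder and the relative position of the term promoted to it. There are finitely many possible records. Distinctness of holders, PFR and the window are conditions on $c+2$ consecutive records.

Form a directed graph $\Gamma$ whose vertices are the $(c+2)$-tuples of consecutive records that occur infinitely often. Its edges are the one-step transitions that occur infinitely often. Then $\Gamma$ is strongly connected, and every infinite walk in it describes a schedule with window $c$ satisfying PFR.

Label each edge by the vector $(\mathrm{terms}_{p,f}-\rho_f)_{p,f}$ of its new record. Take a limit point of the edge frequencies of the given schedule. By fairness, it is a nonzero, nonnegative circulation with total label zero. The labels are rational, so there is also an integral such circulation. Decompose it into a list of cycles whose labels sum to zero.

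In round $i=1,2,\dots$, traverse each listed cycle $i$ times, moving between cycles along shortest paths. A complete round has total label $O(1)$, and any part of round $i$ has label $O(i)$. Round $i$ lasts at least $i$ units, so $O(\sqrt T)$ rounds begin by time $T$. ∎

### 5.4 Bounded but Exponential Lag

Guards can also couple villages like a train of gears, each turning at half the speed of the previous one.

**Theorem 3 (Exponential lag).** *Fix $n\ge3$ and $c\ge1$. For each $k\ge1$ there is a federation of height 3 with $O(k)$ communities, each of population $O(1)$, in which each person belongs to $O(1)$ communities. It has a fair schedule with window $c$ and finite lag, but every fair schedule with window $c$ has lag $\Omega(2^k)$.*

*Proof.* Take disjoint villages $V_0,\dots,V_k$. Each consists of 26 blocks of $B$ people, with blocks indexed modulo 26. For $1\le i\le k$, let $f_i$ have children $V_{i-1}$ and $V_i$.

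*A schedule of finite lag.* Say that slot $s$ lies in epoch $e=\lfloor s/(2B)\rfloor$. In $V_i$, give it to person $s\bmod B$ of block $\lfloor e/2^i\rfloor$. Fill slot $s+n$ of $f_i$ from slot $s$ of $V_{i-1}$ if $s$ is even, and of $V_i$ if $s$ is odd. Count this slot as part of epoch $e$.

These rosters are periodic and meet the floors $\lfloor n/2\rfloor$. Since $B$ is odd, each member of the two current blocks serves once per epoch in $f_i$. So all members of a community serve equally often over a period. Any $B$ consecutive slots have distinct holders and meet at most two epochs.

Guard every $V_i$ and $f_i$, taking as clusters the sets of people who serve there during two consecutive epochs. Lemma 3, with one stretch, gives a fair schedule of finite lag.

A cluster of $V_i$ lies within two adjacent blocks. If a cluster of $f_i$ meets block $x$ of $V_{i-1}$ and block $y$ of $V_i$, then $x-2y\in[-2,2]$ modulo 26.

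*The lower bound.* Take any fair schedule with window $c$ and finite lag. By Lemma 2, it has no breaks after some time. For large integers $t$, let $x_i(t)$ be the block of the first term of $V_i$ starting in $[t,t+1)$. Since $w>cn$, terms at most $cn$ places apart lie in equal or adjacent blocks. In particular, we can lift $x_i(t)$ to an integer sequence that changes by at most 1 per step.

The $n$ terms of $f_i$ starting in $[t+1,t+2)$ lie in one cluster. They form the assembly just before time $t+2$, so they include a member of each child. These two terms are promotions of terms starting in $(t-c,t+1)$. Their blocks are therefore within 1 of $x_{i-1}(t)$ and $x_i(t)$, modulo 26. Hence
$$x_{i-1}(t)-2x_i(t)\in[-5,5]+26\mathbb Z.$$
The left side changes by at most 3 per step, so it stays in one of these intervals. Over any period, the net changes thus satisfy $|\Delta x_i|\le|\Delta x_{i-1}|/2+5$.

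Over at most $2^k$ steps we have $|\Delta x_0|\le2^k$, and so $|\Delta x_k|\le11$. During $2^k$ units, all new terms of $V_k$ therefore go to blocks within distance 12 of one block. This covers at most 25 blocks. A member of a remaining block falls behind by $2^kn/(26B)$. ∎

## 6 Federations without Overlap

With disjoint siblings, Proposition 1(b) gives bounded lag. We now ask how large that bound must be. Let $d$ be the largest number of non-leaf communities containing one person.

### 6.1 A Logarithmic Lower Bound

We use Schmidt's theorem [9]. There is an absolute constant $\gamma>0$ such that, for any $Z\ge2$ points in $[0,1)^2$, the number of points in some box $[0,x)\times[0,y)\subseteq[0,1)^2$ differs from $Zxy$ by at least $\gamma\ln Z$.

For integers $k\ge4$ and $\beta\ge c+1$, let $f_0$ be a village of $k\beta n$ people. For $1\le i\le k$, let $f_i$ have as children $f_{i-1}$ and a village of $\beta n$ new people. This tree has $d=k+1$.

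**Theorem 4 (Trees force growing lag).** *For all $n,c\ge1$, every schedule with window $c$ on this tree has lag $\Omega(\log d)$, with an absolute constant. This holds even without PFR.*

*Proof.* Put $L=k\beta$, $X=2kL$ and $D=\mathrm{lag}(X+L)$. The fair rate in $f_i$ is $\rho_i=1/((k+i)\beta)$.

Fix $p\in P_{f_0}$. The *reach* of a term of $p$ in $f_0$ is the largest $i$ such that successive promotions carry it to $f_i$. Let $F_i(t)$ count the terms of reach at least $i$ that start in $[0,t)$. Promotions are injective and shift the starting time by less than $k(c+1)\le L$ in total. So
$$\mathrm{terms}_{p,f_i}[L,t)\le F_i(t)\le\mathrm{terms}_{p,f_i}[0,t+L),$$
where the left side is 0 for $t<L$. Since $\rho_iL\le1$, we get $|F_i(t)-\rho_it|\le D+1$ for $t\le X$.

Let $y_i=2i/(k+i)$. Then $y_0=0$, $y_k=1$ and $(\rho_0-\rho_i)X=ky_i$. For each term of reach $i<k$ starting at $s\in[0,X)$, place a point at $(s/X,y_i)$.

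If $y_{i-1}<y\le y_i$, the box $[0,x)\times[0,y)$ contains $F_0(xX)-F_i(xX)$ points. This is within $2D+2$ of $kxy_i$. As $k(y_i-y_{i-1})\le2$, it is within $2D+4$ of $kxy$. The total number $Z$ of points is within $2D+2$ of $k$. So every box count is within $4D+6$ of $Zxy$.

Either $2D+2>k/2$, or $Z\ge k/2$ and Schmidt's theorem gives $4D+6\ge\gamma\ln(k/2)$. ∎

**Remark.** With $\beta=c+1$, the population is $N=2k(c+1)n$ and the lag is $\Omega(\log(N/(cn)))$. Guaranteeing constant lag on all trees thus requires a window of order $N/n$, the length of a full rotation.

### 6.2 Nested Thinning

The construction in Proposition 1(b) loses a constant at every level. To avoid this, we decide gradually how far each term will be promoted.

Fix positive numbers $\nu_0<\dots<\nu_{2^h}$. A *ticket* has an owner and a real key. Keys are distinct, and each bounded interval contains finitely many of them. At each stage $r=0,\dots,2^h$, we first discard some live tickets, and then an arbitrary set of new tickets arrives. Let $\Lambda_r$ be the set of live tickets at the end of stage $r$. A *test* consists of all tickets with keys in a bounded interval, or of all such tickets with one given owner.

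**Lemma 4 (Nested thinning).** *The discards can be chosen, without knowledge of future arrivals, so that for all $r\le r'$ and every test $Q$,*
$$\Big|\,|Q\cap\Lambda_r\cap\Lambda_{r'}|-\frac{\nu_r}{\nu_{r'}}|Q\cap\Lambda_r|\,\Big|\le K:=8h+2.$$

*Proof.* An *$\alpha$-part* of a set $X$ is a subset that meets every test $Q$ in $\alpha|X\cap Q|\pm2$ tickets. One exists by Lemma 1, applied to all prefixes and to the prefixes of each owner.

Put $\pi(a,b)=1-\nu_a/\nu_b$. The procedure $\mathrm{Sweep}(a,b,X)$ runs stages $a+1,\dots,b$, where $X$ is the part of $\Lambda_a$ to be discarded during them. If $b=a+1$, it discards $X$ and receives the arrivals. Otherwise, with $m=(a+b)/2$, it does the following.

1. Choose a $\pi(a,m)/\pi(a,b)$-part $X'$ of $X$, and run $\mathrm{Sweep}(a,m,X')$.
2. Choose a $\pi(m,b)$-part $Y'$ of $\Lambda_m\setminus\Lambda_a$, and run $\mathrm{Sweep}(m,b,(X\setminus X')\cup Y')$.

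Start with $\mathrm{Sweep}(0,2^h,X)$, where $X$ is a $\pi(0,2^h)$-part of $\Lambda_0$.

For the analysis, give a ticket arriving at stage $a$ a notional random exit stage $\xi$, with $\Pr[\xi>r]=\nu_a/\nu_r$ for $r\ge a$. Each choice of a part narrows the known range of the exit stage. Step 1 splits $(a,b]$ into $(a,m]$ and $(m,b]$. Step 2 splits $(m,\infty)$ into $(m,b]$ and $(b,\infty)$. In each case, the fraction chosen equals the conditional probability of the first range.

Fix $r,r',Q$. For each ticket in $Q$ that arrives by stage $r$, track the conditional expectation, given its current range, of
$$\mathbf 1[\xi>r']-\frac{\nu_r}{\nu_{r'}}\mathbf 1[\xi>r].$$
This value is 0 on arrival, and the final sum of the values is the quantity to be bounded. A choice changes the sum by its rounding error times the difference between the values of its two outcomes. That change is at most 2 in absolute value.

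The choices made directly by a call on $(a,b]$ change nothing in the following cases.

- If $b\le r$, all outcomes have value 0.
- If $r'\le a$, or if $r\le a<b\le r'$, the two outcomes of step 1 have equal values, and step 2 involves no tracked ticket.

Every other call has $a<r<b$ or $a<r'<b$. There are at most $2h$ such calls, with two choices each. Adding the initial choice gives the bound $2(4h+1)$. ∎

### 6.3 A Matching Schedule

**Theorem 5 (Logarithmic lag suffices).** *Let $h=\lceil\log_2d\rceil$ and $M=\max\{n,16h+30\}$. Suppose that siblings are disjoint, only villages have leaf children, and every village has at least $dM$ people. Then there is a fair schedule with window $\lceil M/n\rceil$ and lag at most $16h+13$. In particular, if $n\ge16h+30$, the window is 1.*

The trees of Theorem 4 meet these assumptions for large $\beta$. So for $c\ge M/n$, the worst-case optimal lag in this class is $\Theta(\log d)$.

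*Proof.* Call a child $v$ of $f$ *dominant* if $N_v>N_f/2$. Each community has at most one dominant child. The dominant edges thus divide the non-leaf communities into trees, each rooted at a community with no dominant child.

All communities in such a tree contain the root's population, so there are at most $d$ of them. List their distinct sizes, and extend the list upward to $\nu_0<\dots<\nu_{2^h}$. Define $r(f)$ by $\nu_{r(f)}=N_f$.

We build rosters upward. Each $f$ also keeps a copy of the process of Lemma 4, paused after stage $r(f)$, whose live tickets are the slots of $f$ in order. At a root, all slots arrive at stage 0.

A village cycles through its population. A community with one child copies that child's process and its roster, shifted by $n$ slots. Any other $f$ is built in three steps. Write $\theta_v=N_v/N_f$. If $f$ has a dominant child, call it $v^*$ and put $\theta=\theta_{v^*}$.

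*Step 1: reserve seats.* As in GFP, reserve $\lfloor n\theta_v\rfloor$ seats for each child $v$, leaving $z$ seats unreserved. On a reserved slot $s$, let $x(s,v)$ be 1 for its child and 0 for the others. On an unreserved slot, let $x(s,v)=(n\theta_v-\lfloor n\theta_v\rfloor)/z$. Then $\sum_vx(s,v)=1$, and $x(\cdot,v)$ sums to $n\theta_v$ over any $n$ consecutive slots.

If $v^*$ exists, there are three kinds of seats: reserved for $v^*$, reserved for another child, and unreserved. By Lemma 1, order the seats so that every prefix holds each kind in proportion, up to 1. Then $x(\cdot,v^*)$ sums to $\theta|J|\pm4$ over every interval $J$ of slots.

*Step 2: promote from non-dominant children.* For each such child $v$ and each pair with $n\le s'-s<2n$, take a variable $(v,s,s')$ of value $x(s',v)/n$. It stands for promoting slot $s$ of $v$ to slot $s'$ of $f$. Apply Lemma 1. The first family groups variables by $s'$ and by prefixes in $s'$. The second groups them by $(v,s)$ and by prefixes of each person's slots.

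The variables of $(v,s)$ sum to $\theta_v\le1/2$. Those of $s'$ sum to $1-x(s',v^*)$, or to 1 if there is no dominant child. So no slot is used twice, and slots reserved for non-dominant children are filled from those children. Without a dominant child, all slots are filled. Otherwise, the slots reserved for $v^*$ remain free, and every interval $J$ contains $\theta|J|\pm6$ free slots.

*Step 3: promote from the dominant child.* Run a copy of the process of $v^*$, with no arrivals, through the discard at stage $r(f)$. By Lemma 4, every interval $J$ of its slots contains $\theta|J|\pm K$ survivors. List the survivors as $(\sigma_i)_{i\in\mathbb Z}$ and the free slots of $f$ as $(\sigma'_i)_{i\in\mathbb Z}$, in increasing order. For $i<l$,
$$|\theta(\sigma_l-\sigma_i)-(l-i)|\le K,\qquad|\theta(\sigma'_l-\sigma'_i)-(l-i)|\le6.$$
Since $\theta>1/2$, the differences $\sigma'_i-\sigma_i$ vary by less than $2K+12$, and successive free slots are less than 14 apart.

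Choose the least shift of the indices of $\sigma'$ for which all differences are at least $n$. They are then all below $n+2K+26\le n+M$. Promote $\sigma_i$ to $\sigma'_i$. This preserves order, so the slots filled in Step 2 can be given keys in between. They are the arrivals at stage $r(f)$.

*Window, validity and floors.* Every promotion advances a slot by an amount in $[n,n+M)$, which gives the window. A person reaches $f$ along a unique path, with at most $d-1$ promotions. Their slots start at least $dM$ apart, and each promotion shrinks a gap by less than $M$. So gaps remain at least $M\ge n$, and the rosters are valid. The reserved seats give PFR.

*Lag.* We show by induction that each $p\in P_f$ holds $|J|/N_f\pm(2K+8)$ slots of any interval $J$. Follow dominant edges down from $f$ for as long as the child contains $p$, ending at $g$.

If $g$ is a village, the error at $g$ is at most 1. Otherwise $p$ lies in a non-dominant child $v$ of $g$. The count in $J$ at $g$ lies between the numbers of $p$'s slots promoted from two intervals of $v$, each of length $|J|\pm n$. By Step 2 and induction, the error at $g$ is at most
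$$\theta_v(2K+8)+2+n/N_g\le K+7.$$

From $g$ to $f$, the total advance of a slot varies by less than $dM\le N_f$. So the count in $J$ at $f$ lies between the numbers of $p$'s survivors from two intervals of $g$, each of length $|J|\pm N_f$. One application of Lemma 4, from stage $r(g)$ to stage $r(f)$, bounds the error by $(K+7)+K+1=2K+8$.

Passing from slots to real time adds at most 1, for a lag of at most $16h+13$. ∎

## 7 Outlook

Upward mobility changes the worst-case rate of eventual fairness from $1/T$ to $1/\sqrt T$ when communities overlap, and can cost a logarithmic factor even on trees. Several questions remain.

- **Size of the examples:** A guard uses $(cn)^{O(cn)}$ communities and is tuned to the window $c$. Can the square-root rate occur with polynomially many communities?
- **Small assemblies and villages:** Theorem 5 gives window 1 only when $n\ge16\lceil\log_2d\rceil+30$ and villages are large. For window 1 and disjoint siblings in general, our bounds on the worst-case lag are $\Omega(\log d)$ and $O(d)$.
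- **Repeated promotions:** For $c\ge2$, Theorems 1, 3 and 4 use the rule that one term supports only one promotion to a given parent. We make no claim for them without it. Proposition 2 and all results for $c=1$ do not depend on this rule.
- **Protocols:** Our upper bounds are existence results for a stabilized federation. Efficient, decentralized protocols attaining them remain to be found.

## References

[1] E. Shapiro and N. Talmon. Grassroots Federation: Fair Democratic Governance at Scale. arXiv:2505.02208. Abridged version in *Proc. AAMAS*, 2026.

[2] D. Halpern, A. D. Procaccia, E. Shapiro and N. Talmon. Federated Assemblies. *Proc. AAAI*, 13897–13904, 2025.

[3] Y. H. Kalaycı and E. Micha. Temporal Panel Selection in Ongoing Citizens' Assemblies. arXiv:2602.16194, 2026.

[4] J. Cembrano, J. Correa, S. M. Griesbach and V. Verdugo. Online Proportional Apportionment. arXiv:2510.14752, 2025.

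[5] U. Schmidt-Kraepelin, W. Suksompong and S. Wijaya. On Multi-Level Apportionment. arXiv:2511.10000, 2025.

[6] R. Tijdeman. The chairman assignment problem. *Discrete Mathematics* 32:323–330, 1980.

[7] S. K. Baruah, N. K. Cohen, C. G. Plaxton and D. A. Varvel. Proportionate progress: A notion of fairness in resource allocation. *Algorithmica* 15:600–625, 1996.

[8] E. Budish, Y.-K. Che, F. Kojima and P. Milgrom. Designing random allocation mechanisms: Theory and applications. *American Economic Review* 103:585–623, 2013.

[9] W. M. Schmidt. Irregularities of distribution, VII. *Acta Arithmetica* 21:45–50, 1972.

[10] E. R. Berlekamp and R. L. Graham. Irregularities in the distributions of finite sequences. *Journal of Number Theory* 2:152–161, 1970.

[11] Y. Velner, K. Chatterjee, L. Doyen, T. A. Henzinger, A. Rabinovich and J.-F. Raskin. The complexity of multi-mean-payoff and multi-energy games. *Information and Computation* 241:177–196, 2015.
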